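# Efficient Identification of Causal Parents under Unknown Perfect Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant causal prediction (ICP) searches exponentially many sets of predictors, and in general this search is NP-hard even when its answer is unique. We show that the barrier disappears under stochastic perfect interventions with unknown targets. A greedy algorithm, peelICP, uses $O(d^2)$ tests per environment on $d$ predictors. It finds exactly the ancestors of the response that the distributions determine, and it finds the parents whenever they are identifiable. It needs no faithfulness, sparsity or parametric assumption. For linear Gaussian models with any mixture of perfect and noise interventions, a polynomial-time version reports only true ancestors with probability $1-\alpha$. Any cause that a valid procedure with unlimited computation can detect from $n$ samples, this version detects from polynomially many times $n$ samples. In contrast, finding identifiable parents is NP-hard under randomized reductions when the interventions set variables to constants.

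## 1 Introduction

Local causal discovery asks which of $d$ measured variables cause a response $Y$. The answer tells us where to intervene, and which predictors remain reliable under distribution shift. Often the data come from several environments in which unknown variables have been perturbed.

ICP (Peters et al., 2016) is designed for such data. It intersects all sets of predictors given which the law of $Y$ is the same in every environment. Its error guarantee holds without faithfulness, but it runs $2^d$ tests. Invariant ancestry search (IAS; Mogensen et al., 2022) reports more variables by aiming at ancestors. It assumes faithfulness and is also exponential.

Nguyen and Sabuncu (2024) combined invariance with minimum prediction error and proposed a heuristic greedy search, fastICP. They left two questions open. Is there a general invariance-based algorithm of polynomial complexity? And what can a greedy search guarantee when its tests make mistakes? For unrestricted changes of environment, Gu et al. (2025) showed that finding an invariant set is NP-hard, even under an identifiability condition.

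We answer both questions for perfect interventions that give their targets random values. Our algorithm tests the *predictors* for invariance. It deletes any predictor that behaves as if it were last in the causal order (Figure 1), and then selects among the remaining ones by prediction error. A deleted variable may in fact be a cause of $Y$ or a confounder. The main observation is that deleting it never obstructs the search, so no backtracking is needed. We prove three results.

1. **Identification.** In any nonparametric model of this kind, quadratically many tests per environment give all identifiable ancestors of $Y$, and these form an invariant set. They give the parents whenever the parents are identifiable, and whenever exhaustive ICP finds them all (Theorem 3.3, Corollary 3.4).
2. **Finite samples.** The search can be made robust to tests that lack power. In linear Gaussian models, where we also allow noise interventions, it matches every valid procedure on every instance, up to a polynomial factor in the sample size (Theorem 3.11).
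3. **Limits.** The first result fails for constant interventions and for mean shifts unless $\mathrm{NP}=\mathrm{RP}$. Deciding which of the reported ancestors must be parents is coNP-hard (Proposition 3.12).

$$X_1\to \boxed{X_2}\to Y\to \boxed{X_3}\to X_4,\qquad X_1\to Y$$

*Figure 1. Environment 0 is observational, and environment 1 randomizes the boxed variables. The law of $X_4$ given the rest is invariant, so $X_4$ is deleted. Then $X_3$ is independent of the rest in environment 1, so it is deleted. Neither test passes for $X_1$ or $X_2$, and the output is $\{X_1,X_2\}$. The parent $X_1$ is found although no perturbation reaches it.*

## 2 Background

Fast invariance-based methods rely on extra structure. Causal Dantzig (Rothenhäusler et al., 2019) and NegDRO (Wang et al., 2024) treat linear models with sufficiently rich additive interventions. The efficient estimator of Gu et al. (2025) needs low-dimensional structure. Zhang et al. (2026) allow general interventions in linear models and use mixed-integer programming.

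Among global methods for unknown targets, UT-IGSP (Squires et al., 2020) searches over permutations and assumes faithfulness. Xu et al. (2026) study the Gaussian case of our intervention model, with a mixed-integer program that enumerates parent sets. With conditional independence tests alone, learning the equivalence class can take exponentially many tests (Franquesa Monés et al., 2026), although a coarser graph needs only polynomially many (Shiragur et al., 2024). Mazaheri et al. (2026) weaken faithfulness by using hard interventions that the learner chooses. In our setting the targets are arbitrary and are neither chosen nor known.

Several of our tools have precedents. Recursive deletion of variables is used by Peters et al. (2014), Mokhtarian et al. (2021), and Montagna and Locatello (2026), who rely on faithfulness or on restricted mechanisms. Precision matrices are compared across environments by Wang et al. (2018) and Varıcı et al. (2021). Schultheiss and Bühlmann (2023) test for ancestors through coefficients that vanish at non-ancestors. Ratios of interventional densities are used to derive new interventional laws by Tian and Pearl (2002) and Bravo-Hermsdorff et al. (2023). To our knowledge, no earlier polynomial algorithm is complete for arbitrary unknown perfect interventions.

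## 3 Method

### 3.1 Definitions and assumptions

The variables are indexed by $V=\{1,\dots,d\}\cup\{Y\}$, with $X_Y=Y$. We write $\mathsf{PA}(j)$, $\mathsf{AN}(j)$ and $\mathsf{ND}(j)$ for the parents, ancestors and non-descendants of $j$ in a directed acyclic graph (DAG). None of these sets contains $j$. The environments $e=0,\dots,m$, with $m\ge1$, have laws $P_e$ and densities $p_e$ with respect to a product of $\sigma$-finite measures. Variables may be discrete or continuous.

A *model* consists of a DAG, mechanisms $k_j$, target sets $I_e\subseteq V\setminus\{Y\}$ and densities $q_{e,j}$ such that

$$p_e(x)=\prod_{j\notin I_e}k_j(x_j\mid x_{\mathsf{PA}(j)})\prod_{j\in I_e}q_{e,j}(x_j).\tag{1}$$

All factors are strictly positive. Thus we assume no hidden confounder, no feedback, no intervention on $Y$, and perfect interventions with full support. No environment has to be observational unless we say so.

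Identities between densities hold almost everywhere. A function is *free of $x_i$* if it equals a function of the other coordinates. By Fubini's theorem, a function that is free of several coordinates separately is free of them jointly. By convention, the parents of $j$ are the other variables of which $k_j$ is not free.

A model is *compatible* if it generates the given $P_0,\dots,P_m$. Unsubscripted $\mathsf{PA}$, $\mathsf{AN}$ and $\mathsf{ND}$ refer to the true model. The *identifiable ancestors* are

$$A^*=\bigcap_{M\text{ compatible}}\mathsf{AN}_M(Y).$$

Under our assumptions, no variable outside $A^*$ can be certified as a cause of $Y$.

### 3.2 ICP and minimum error testing

A set $S\subseteq V\setminus\{Y\}$ is *invariant* if $p_e(y\mid x_S)$ does not depend on $e$. The population output of ICP is the intersection $S_{\rm ICP}$ of all invariant sets. Since $\mathsf{PA}(Y)$ is invariant, $S_{\rm ICP}\subseteq\mathsf{PA}(Y)$.

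The error inequality of Nguyen and Sabuncu (2024) says that no set of non-descendants predicts $Y$ better than its parents do. If we know a set $A$ with $\mathsf{PA}(Y)\subseteq A\subseteq\mathsf{ND}(Y)$, the parents are the members of $A$ whose omission raises the minimum error. We use squared error in linear models. In general we use logarithmic loss, for which the increase is the conditional mutual information $I(Y;X_j\mid X_{A\setminus\{j\}})$. The computational difficulty lies in finding $A$.

### 3.3 Finding causes by elimination

#### 3.3.1 Removable variables

Let $j\in W\subseteq V$ with $j\ne Y$. We call $j$ *removable from $W$* if $p_e(x_j\mid x_{W\setminus\{j\}})$ is the same in all environments in which $X_j$ and $X_{W\setminus\{j\}}$ are dependent. This is checked by $m+1$ independence tests and one invariance test. We call $Y$ removable from $W$ if $W\setminus\{Y\}$ is invariant.

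Given an order of $W$, let $W_j$ consist of $j$ and its predecessors. The order is *valid* if every $j$ is removable from $W_j$.

**Lemma 3.1.** *An order of $V$ is valid if and only if it is a topological order of a compatible model.*

*Proof.* Along a topological order, the conditional density of $X_j$ given its predecessors is the $j$th factor of (1). Hence the order is valid.

Conversely, take a valid order and factor each $p_e$ along it. Let $k_Y$ be the common factor of $Y$. For $j\neq Y$, declare $j$ a target wherever its factor is free of the predecessors. Let $k_j$ be the common factor in the other environments, or any marginal density of $X_j$ if there are none. This gives (1). ∎

The next lemma is the reason a greedy search succeeds. It does not require $j$ to be a sink of the true graph.

**Lemma 3.2 (Deletion).** *If an order of $W$ is valid and $j$ is removable from $W$, then its restriction to $W\setminus\{j\}$ is valid.*

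*Proof.* Relabel $W$ as $1,\dots,w$ in the given order. Fix two environments $e,f$ and put

$$a_l=p_e(x_l\mid x_{<l}),\qquad b_l=p_f(x_l\mid x_{<l}).$$

Validity says that, for every pair $e,f$ and every $l$, either $a_l=b_l$ or one of them depends on $x_l$ alone. For the response it requires $a_l=b_l$.

Independence from the predecessors survives the deletion of $j$, and factors with $l<j$ do not change. So it suffices to show that the equality $a_l=b_l$ survives for $l>j$. Since $j$ is removable, one of two cases holds.

*Case 1: $X_j$ is independent of $X_{W\setminus\{j\}}$ under one of the two laws, say $P_e$.* Then $a_l$ is free of $x_j$ for every $l>j$. If $a_l=b_l$, both are free of $x_j$, and neither changes when $X_j$ is dropped from the conditioning set.

*Case 2: $p_e(x_j\mid x_{W\setminus\{j\}})=p_f(x_j\mid x_{W\setminus\{j\}})$.* Let $R_l=p_e(x_{\le l})/p_f(x_{\le l})$ and $R_0=1$. By hypothesis, $R_w$ is free of $x_j$. We have $R_lb_l=R_{l-1}a_l$, and $a_l,b_l$ integrate to one in $x_l$. Therefore

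$$R_{l-1}=\begin{cases}R_l&\text{if }a_l=b_l,\\[2pt] \int R_l\,b_l\,dx_l&\text{if }b_l\text{ depends on }x_l\text{ alone},\\[2pt] \left(\int R_l^{-1}a_l\,dx_l\right)^{-1}&\text{if }a_l\text{ depends on }x_l\text{ alone}.\end{cases}$$

For $l>j$, the applicable right-hand side is free of $x_j$ whenever $R_l$ is. By downward induction, $R_w,\dots,R_j$ are all free of $x_j$.

Now integrate $p_e(x_{\le l})=R_l\,p_f(x_{\le l})$ over $x_j$, for $l\ge j$. This shows that $R_l$ is also the density ratio of the first $l$ variables with $X_j$ omitted. In particular $R_j=R_{j-1}$, that is,

$$a_j=b_j.\tag{2}$$

For $l>j$, the ratio of the two conditional densities of $X_l$ after the deletion is thus still $R_l/R_{l-1}=a_l/b_l$. ∎

Removable variables thus behave like the simplicial vertices of a chordal graph (Fulkerson and Gross, 1965): every partial elimination can be completed.

#### 3.3.2 Combining elimination and minimum error

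> **Algorithm 1: peelICP**
>
> 1. Set $W=V$.
> 2. While some $j\in W\setminus\{Y\}$ is removable from $W$, delete one such $j$.
> 3. Set $A=W\setminus\{Y\}$.
> 4. Set $S=\{j\in A: I(Y;X_j\mid X_{A\setminus\{j\}})>0\text{ under }P_0\}$.
> 5. Return $A$ and $S$.

**Theorem 3.3 (Identification).** *Suppose that (1) holds and all tests are correct. Algorithm 1 uses at most $(m+2)d(d+1)/2+d$ tests. Whatever choices it makes:*

1. *$A=A^*$.*
2. *Some compatible model has $A$ as the ancestors and $S$ as the parents of $Y$. Hence $A$ and $S$ are invariant, and*
$$S_{\rm ICP}\subseteq S\subseteq A\subseteq\mathsf{AN}(Y).$$
3. *$S=\mathsf{PA}(Y)$ if and only if $\mathsf{PA}(Y)\subseteq A^*$.*

*Proof.* Step 2 checks at most $d+(d-1)+\dots+1$ variables, with $m+2$ tests each. Step 4 uses at most $d$ tests.

Let $M$ be any compatible model. Choose a topological order that lists $\mathsf{AN}_M(Y)$, then $Y$, then the rest. By Lemma 3.1 and repeated use of Lemma 3.2, its restriction to the final set $W$ is valid. The last element of this restriction is removable from $W$. Since the loop has stopped, that element is $Y$. Hence $A\subseteq\mathsf{AN}_M(Y)$, and so $A\subseteq A^*$.

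Extend this order of $W$ by appending the deleted variables in reverse order of deletion. Each was removable when it was deleted, so the result is a valid order of $V$. Lemma 3.1 gives a compatible model $M'$ with $\mathsf{AN}_{M'}(Y)\subseteq A$. Thus $A=A^*=\mathsf{AN}_{M'}(Y)$. The mechanism of $Y$ in $M'$ is $p_0(y\mid x_A)$, so its parents are $S$. This proves parts 1 and 2.

If $\mathsf{PA}(Y)\subseteq A$, then $A\subseteq\mathsf{AN}(Y)$ gives $p_0(y\mid x_A)=k_Y$, and so $S=\mathsf{PA}(Y)$. The converse holds because $S\subseteq A$. ∎

So the algorithm fails to return the parents only when some parent is not even an ancestor in another model with the same distributions.

**Corollary 3.4.** *Algorithm 1 returns $S=\mathsf{PA}(Y)$ in each of the following cases.*

- *(a) All compatible models give $Y$ the same parents.*
- *(b) $S_{\rm ICP}=\mathsf{PA}(Y)$.*
- *(c) Each parent of $Y$ is a target in some environment, and its marginal law is not the same in all environments.*

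*Proof.* In cases (a) and (b), part 2 of Theorem 3.3 gives $\mathsf{PA}(Y)\subseteq A^*$.

For (c), part 1 lets us choose the deletions. Take a true topological order that lists $\mathsf{AN}(Y)$ and $Y$ first, and begin by deleting the later variables in reverse order. Suppose that a parent is deleted afterwards. Let $j$ be the first one, deleted from $W$.

The conditional density of $Y$ given the rest of $W$ is $k_Y$. Hence $X_j$ depends on $X_{W\setminus\{j\}}$ in every environment. Case 2 of Lemma 3.2 then applies to all pairs $e,f$, with the true order restricted to $W$. Choose $e$ with $j\in I_e$, so that $a_j=q_{e,j}$. By (2), $X_j$ has marginal density $q_{e,j}$ in every environment, a contradiction. ∎

Case (c) needs no condition on the descendants of $Y$, and two environments can suffice. The method also extends from $Y$ to the whole graph.

**Corollary 3.5.** *Given positive densities $p_0,\dots,p_m$, one can use $O(md^2)$ tests to find the graph and targets of a compatible model, or to conclude that none exists. Every identifiable feature of the true model is a feature of the model found.*

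*Proof.* After step 2, delete $Y$ if it is removable, and continue deleting removable variables. If a compatible model exists, Theorem 3.3 and Lemma 3.2 show that $W$ becomes empty. Conversely, if $W$ becomes empty, the reversed deletion order is valid. Lemma 3.1 then gives a model. Its targets come from the independence tests already run. Each possible edge into $j$ takes at most one conditional independence test, in an environment where $j$ is not a target. ∎

### 3.4 Imperfect tests

Lemma 3.2 needs the deleted variable to be exactly removable. A test with low power may delete a confounder, after which a true sink can fail its test. We avoid this by using statistics that vanish at the last variable of *every* set, however that set was reached.

Call a function $T(j,W)\ge0$, defined for $j\in W\subseteq V$, *ancestral* if

$$T(j,W)=0\quad\text{whenever }W\setminus\{j\}\subseteq\mathsf{ND}(j).$$

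> **Algorithm 2: peelICP with an estimate $\hat T$ and a threshold $\tau$**
>
> 1. Set $W=V$.
> 2. While some $j\in W\setminus\{Y\}$ has $\hat T(j,W)\le\tau$, delete one such $j$.
> 3. Return $\hat A=W\setminus\{Y\}$.

Let $\hat\pi$ be the order that lists $\hat A$ in a true topological order, then $Y$, then the deleted variables in reverse order of deletion. It is used only in the proofs.

**Lemma 3.6.** *Suppose that $T$ is ancestral and $|\hat T-T|\le\tau$ everywhere. Then $\hat A\subseteq\mathsf{AN}(Y)$, and $T(j,W_j)\le2\tau$ for every $j$ along $\hat\pi$.*

*Proof.* Take a true topological order that lists $\mathsf{AN}(Y)$, then $Y$, then the rest. The last element $j$ of the final set $W$ has $T(j,W)=0$, so $\hat T(j,W)\le\tau$. Since the loop has stopped, $j=Y$. This proves the first claim. Along $\hat\pi$, the statistic vanishes on $\hat A\cup\{Y\}$, and it is at most $\hat T+\tau\le2\tau$ at each deleted variable. ∎

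Ancestral statistics exist without parametric assumptions. Suppose that $I_0=\emptyset$. Let $\nu_{e,j}$ be the marginal density of $X_j$ under $P_e$, and define

$$p_e^*=\frac{p_0}{p_e}\prod_{j\in V}\nu_{e,j},\qquad T(j,W)=\max_{e\ge1}\ \min_{Q\in\{P_e,P_e^*\}}\mathrm{TV}\big(Q_W,\ Q_{W\setminus\{j\}}\otimes\nu_{e,j}\big).$$

Here $Q_W$ is a marginal and TV is total variation distance. The definition does not involve the unknown targets.

**Proposition 3.7.** *Each $p_e^*$ is a probability density, and $T$ is ancestral. If $|\hat T-T|\le\tau$ and every nonzero value of $T$ exceeds $2\tau$, then $\hat A$ is invariant and contains $A^*$.*

*Proof.* For a target, $\nu_{e,j}=q_{e,j}$. Hence (1) gives

$$p_e^*=\prod_{j\in I_e}k_j\prod_{j\notin I_e}\nu_{e,j}.$$

This is the law under a perfect intervention on the complement of $I_e$. So each $X_j$ is drawn from $\nu_{e,j}$, independently of its non-descendants, under $P_e$ or under $P_e^*$. Thus $T$ is ancestral.

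Under the further hypotheses, Lemma 3.6 gives $T(j,W_j)=0$ along $\hat\pi$. Let $a_j$ and $a_j^*$ be the factors of $p_e$ and $p_e^*$ along $\hat\pi$. One of them equals $\nu_{e,j}$. For the response, $a_Y^*=\nu_{e,Y}$ because $\hat A\subseteq\mathsf{AN}(Y)$.

Every factor in $p_0=\prod_j a_ja_j^*/\nu_{e,j}$ is therefore a conditional density, so this is the factorization of $p_0$ along $\hat\pi$. Each $a_j$ thus equals either $\nu_{e,j}$ or the corresponding factor of $p_0$, and the latter holds for $Y$. Hence $\hat\pi$ is valid, and Lemma 3.1 completes the proof. ∎

Estimating each $P_e$ and $P_e^*$ within $\tau/3$ in total variation gives $|\hat T-T|\le\tau$. Rates for such estimates depend on the model class. We now work out the linear Gaussian case, with a statistic that also covers noise interventions.

### 3.5 Finite samples in linear Gaussian models

For $\kappa\ge1$, let $\mathcal G(\kappa)$ be the following class of models.

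- Environment 0 follows an acyclic linear structural model with intercepts and independent centered Gaussian noises.
- In environment $e\ge1$, each $j\ne Y$ either is replaced by an independent Gaussian variable, or keeps its equation with its noise variance multiplied by a positive factor, possibly one. The equation and noise of $Y$ never change.
- The covariance matrices $\Sigma_e$ of $X_V$ have eigenvalues in $[1/\kappa,\kappa]$, and the means satisfy $\|\mu_e-\mu_0\|\le\kappa$.

The graph may be dense. The targets and the types of intervention are unknown. Norms are Euclidean or operator norms unless marked.

#### 3.5.1 An ancestral statistic

Put $\Theta_e=\Sigma_e^{-1}$, $\delta_e=\mu_e-\mu_0$ and $D_e=\mathrm{diag}\big(1/(\Sigma_e)_{jj}\big)$. Define

$$h_e=\Theta_e\delta_e,\qquad F_e=\Theta_e\Sigma_0,\qquad G_e=(\Theta_e-D_e)\Sigma_0,$$

$$T(j,W)^2=\max_{e\ge1}\ \min\Big\{h_{e,j}^2+\sum_{i\in W\setminus\{j\}}(F_e)_{ji}^2,\ \ \sum_{i\in W}(G_e)_{ji}^2\Big\}.\tag{3}$$

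These matrices are computed once, on all of $V$.

Given any order, let $L$ be the lower triangular matrix with positive diagonal and $L^\top L=\Theta_0$. With $z=x-\mu_0$, the entry $(Lz)_j$ is the standardized residual of $X_j$ on its predecessors under $P_0$. The environments allowed by a model with this order are those with density proportional to

$$\exp\Big(-\tfrac12\sum_j\lambda_j(Lz)_j^2-\tfrac12\sum_ja_jz_j^2+h^\top z\Big),\tag{4}$$

where each $j$ has one of two types:

- *noise type:* $\lambda_j>0$ and $a_j=h_j=0$;
- *perfect type:* $\lambda_j=0$ and $a_j>0$.

The response has noise type with $\lambda_Y=1$. Writing $\Lambda=\mathrm{diag}(\lambda)$, the precision matrix of (4) is $L^\top\Lambda L+\mathrm{diag}(a)$.

**Lemma 3.8.** *The statistic (3) is ancestral. If $W\setminus\{Y\}\subseteq\mathsf{ND}(Y)$, its first expression vanishes at $j=Y$ for every $e$. Also $(F_e)_{YY}=1$.*

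*Proof.* Use a true topological order that lists $\mathsf{ND}(j)$ before $j$, and write $P_e$ in the form (4). Then $h=h_e$, and $a_i=1/(\Sigma_e)_{ii}$ for $i$ of perfect type. Since $\Sigma_0=L^{-1}L^{-\top}$,

$$(\Theta_e-\mathrm{diag}(a))\Sigma_0=L^\top\Lambda L^{-\top}.$$

The right side is upper triangular with diagonal $\lambda$. Row $j$ of the left side is row $j$ of $F_e$ for noise type, and row $j$ of $G_e$ for perfect type. All claims follow. ∎

The converse holds in a stable form. Small errors along an order combine in Euclidean norm, and do not compound from one deletion to the next.

**Lemma 3.9 (Stability).** *Let the true model lie in $\mathcal G(\kappa)$. Take an order in which the predecessors of $Y$ are non-descendants of $Y$, and*

$$T(j,W_j)\le t\le\frac1{5\kappa^3\sqrt d}\quad\text{for all }j.$$

*Then some model in $\mathcal G(2\kappa)$ has this topological order and laws $\tilde P_e$ with*

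$$\tilde P_0=P_0,\qquad \mathrm{KL}(P_e\,\|\,\tilde P_e)\le7\kappa^7dt^2.$$

*Proof.* Let $L$ belong to the given order, and fix $e\ge1$. For each $j\neq Y$, choose an expression in (3) that is at most $t^2$. For $Y$, choose the first. Set

$$(\lambda_j,a_j,\tilde h_j)=\begin{cases}\big((F_e)_{jj},\,0,\,0\big)&\text{for the first expression},\\ \big(0,\,1/(\Sigma_e)_{jj},\,h_{e,j}\big)&\text{for the second}.\end{cases}$$

By Lemma 3.8, $\lambda_Y=1$. Put $\tilde\Theta=L^\top\Lambda L+\mathrm{diag}(a)$ and $\Delta=\Theta_e-\tilde\Theta$. Split

$$\Delta\Sigma_0=(\Theta_e-\mathrm{diag}(a))\Sigma_0-L^\top\Lambda L^{-\top}=R+U,$$

with $R$ lower triangular and $U$ strictly upper triangular. The expression chosen for $j$ equals the squared norm of row $j$ of $R$ plus $(h_{e,j}-\tilde h_j)^2$. It vanishes for $Y$. Thus

$$\|R\|_F^2+\|h_e-\tilde h\|^2\le dt^2.$$

Symmetry now controls $U$. The matrix

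$$B=L^{-\top}\Delta L^{-1}=L^{-\top}RL^\top+L^{-\top}UL^\top$$

is symmetric, and its last term is strictly upper triangular. So $B$ agrees with $L^{-\top}RL^\top$ on and below the diagonal. Since $\|L\|,\|L^{-1}\|\le\sqrt\kappa$, we get $\|B\|_F\le\sqrt2\,\kappa\|R\|_F$. From $\Delta=L^\top BL$,

$$\|\Delta\|_F\le\sqrt2\,\kappa^2\sqrt d\,t.$$

The eigenvalues $\xi_i$ of $\Sigma_e^{1/2}\Delta\Sigma_e^{1/2}$ therefore satisfy $\sum_i\xi_i^2\le2\kappa^6dt^2<1/4$. Hence $\tilde\Theta$ is positive definite, with eigenvalues in $[1/(2\kappa),2\kappa]$.

We can write $\tilde\Theta=K^\top\mathrm{diag}(\lambda+a)K$, where row $j$ of $K$ is row $j$ of $L$ for the first choice and of the identity for the second. The triangular matrix $K$ is invertible, so $\lambda_j+a_j>0$ for all $j$. Thus $(\lambda,a,\tilde h)$ defines an allowed environment $\tilde P_e$ through (4).

Its mean shift is $\tilde\delta=\tilde\Theta^{-1}\tilde h$. Put $v=\tilde\Theta(\tilde\delta-\delta_e)=\tilde h-h_e+\Delta\delta_e$. Then

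$$\|v\|\le(1+\sqrt2)\kappa^3\sqrt d\,t\le\tfrac12,$$

so $\|\tilde\delta\|\le\kappa+2\kappa\|v\|\le2\kappa$. Finally, $-\xi-\log(1-\xi)\le\xi^2$ for $|\xi|\le1/2$, which gives

$$\mathrm{KL}(P_e\|\tilde P_e)=\tfrac12\sum_i\big(-\xi_i-\log(1-\xi_i)\big)+\tfrac12v^\top\tilde\Theta^{-1}v\le\kappa^6dt^2+6\kappa^7dt^2.$$

All the $\tilde P_e$ share the same $L$ and $\mu_0$, so they come from one model. ∎

**Lemma 3.10.** *Take a model in $\mathcal G(\kappa)$ in which $X_j$ has coefficient $\beta_j$ in the equation of $Y$, with $|\beta_j|\le1/(5\kappa)$. Some model in $\mathcal G(2\kappa)$ has no edge $j\to Y$ and has laws $P'_e$ with $\mathrm{KL}(P_e\|P_e')\le\kappa^3\beta_j^2$ for all $e$.*

*Proof.* Replace $\beta_jX_j$ by the constant $\beta_j\mu_{0,j}$ in the equation of $Y$. The noise variance $\sigma^2$ of $Y$ is a conditional variance, so it is at least $1/\kappa$. Hence

$$\mathrm{KL}(P_e\|P'_e)=\frac{\beta_j^2\,\mathbb E_e(X_j-\mu_{0,j})^2}{2\sigma^2}\le\kappa^3\beta_j^2.$$

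The original equations in environment $e$ read $K_ez=K_e\delta_e+\zeta$, where $K_e^\top K_e=\Theta_e$ and $\zeta$ is standard Gaussian. The change adds $\beta_j/\sigma$ to one entry of the matrix on the left. That matrix becomes $K_e(I+Z_e)$ with $\|Z_e\|\le\kappa|\beta_j|\le1/5$. So $z$ is replaced by $(I+Z_e)^{-1}z$. The singular values of this map lie in $[5/6,5/4]$, which keeps the model in $\mathcal G(2\kappa)$. ∎

#### 3.5.2 Comparison with every valid procedure

Suppose we have $N$ independent samples per environment and a level $\alpha\in(0,1)$. Put

$$\varepsilon=C\sqrt{\frac{d+\log(m/\alpha)}N},\qquad\tau=8\kappa^4\varepsilon.$$

We use standard Gaussian concentration (Wainwright, 2019, Theorems 2.26 and 6.1) and a union bound. For a suitable absolute constant $C$, if $\varepsilon\le1$, then with probability at least $1-\alpha$ the sample moments satisfy

$$\|\hat\Sigma_e-\Sigma_e\|\le\kappa\varepsilon,\qquad\|\hat\mu_e-\mu_e\|\le\kappa\varepsilon\qquad\text{for all }e.\tag{5}$$

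If $\kappa^2\varepsilon>1/2$, return $\hat A=\hat S=\emptyset$. Otherwise, compute $\hat T$ from (3) with sample moments, run Algorithm 2, and set

$$\hat S=\big\{j\in\hat A:\ \widehat{\mathsf{MMSE}}(\hat A\setminus\{j\})-\widehat{\mathsf{MMSE}}(\hat A)>\kappa\tau^2\big\}.$$

Here $\widehat{\mathsf{MMSE}}(A)$ is the residual variance of $Y$ regressed on $X_A$, computed from $\hat\Sigma_0$.

We compare this with arbitrary procedures that output a set of variables. A procedure is *valid for ancestors* if, under every model in $\mathcal G(4\kappa)$, it reports a non-ancestor of $Y$ with probability at most $1/4$. Validity *for parents* is defined in the same way. ICP with tests of level at most $1/4$ is valid for parents.

A variable is an *$n$-detectable ancestor* (or *parent*) if some procedure that is valid for ancestors (or parents) reports it with probability at least $1/2$, using $n$ samples per environment from the true model. That procedure may take unlimited time and may be tailored to the true model.

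**Theorem 3.11 (Finite samples).** *There is an absolute constant $C'$ such that, for every model in $\mathcal G(\kappa)$, the following hold together with probability at least $1-\alpha$.*

1. *$\hat S\subseteq\hat A\subseteq\mathsf{AN}(Y)$.*
2. *If $\tau\le1/(10\kappa^3\sqrt d)$, then $\hat A$ is nearly invariant: for every $e$,*
$$\mathbb E_e\,\mathrm{KL}\big(P_e(Y\mid X_{\hat A})\,\|\,P_0(Y\mid X_{\hat A})\big)\le C'\kappa^{15}\,\frac{d\,(d+\log(m/\alpha))}{N}.$$
3. *If $N\ge C'\kappa^{15}md\,(d+\log(m/\alpha))\,n$, then $\hat A$ contains every $n$-detectable ancestor and $\hat S$ contains every $n$-detectable parent. If, in addition, every member of $\mathsf{PA}(Y)$ is an $n$-detectable parent, then $\hat S=\mathsf{PA}(Y)$.*

*Proof.* We may assume $\kappa^2\varepsilon\le1/2$. Otherwise part 1 is trivial, and parts 2 and 3 are vacuous for large $C'$. We work on the event (5).

*Estimation errors.* The eigenvalues of $\hat\Sigma_e$ lie in $[1/(2\kappa),2\kappa]$. So the inverse of any principal submatrix of $\Sigma_e$ is estimated within $2\kappa^3\varepsilon$. The errors in $F_e$, $G_e$ and $h_e$ are then at most $4\kappa^4\varepsilon$, $8\kappa^4\varepsilon$ and $6\kappa^4\varepsilon$. A row norm is at most the operator norm, so $|\hat T-T|\le\tau$ everywhere.

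Let $\beta$ be the population coefficient vector of $Y$ regressed on $X_{\hat A}$ under $P_0$. The same bounds give $\|\hat\beta-\beta\|\le4\kappa^4\varepsilon=\tau/2$. Omitting $j$ raises the estimated error by $\hat\beta_j^2\hat v_j$, where $\hat v_j\in[1/(2\kappa),2\kappa]$ is the residual variance of $X_j$ on the rest of $\hat A$. Therefore, for $j\in\hat A$,

$$\beta_j=0\ \Rightarrow\ j\notin\hat S,\qquad|\beta_j|>2\kappa\tau\ \Rightarrow\ j\in\hat S.\tag{6}$$

*Part 1* follows from Lemmas 3.6 and 3.8.

*Part 2.* Apply Lemma 3.9 to $\hat\pi$ with $t=2\tau$. It gives a model $\tilde M\in\mathcal G(2\kappa)$ with $\mathrm{KL}(P_e\|\tilde P_e)\le28\kappa^7d\tau^2$. In $\tilde M$, the ancestors of $Y$ lie in $\hat A$, and the mechanism of $Y$ is $P_0(Y\mid X_{\hat A})$. The chain rule for KL divergence gives the claim.

*Part 3.* For large $C'$, the hypothesis gives $\tau^2\le1/(2500\,\kappa^7dmn)$, so $\tilde M$ exists. Consider data sets with $n$ samples per environment. The KL divergence between their laws under the true model and under $\tilde M$ is at most $28/2500<1/32$. By Pinsker's inequality, the total variation distance is below $1/8$.

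If $j\notin\hat A$, then $j$ is not an ancestor of $Y$ in $\tilde M$. A valid procedure of either kind therefore reports $j$ with probability below $1/4+1/8$ under the true model. So $j$ is not $n$-detectable.

If $j\in\hat A\setminus\hat S$, then (6) gives $|\beta_j|\le2\kappa\tau\le1/(10\kappa)$. Apply Lemma 3.10 to $\tilde M$, with $2\kappa$ in place of $\kappa$. We obtain a model in $\mathcal G(4\kappa)$ without the edge $j\to Y$. The KL divergence between the data laws under $\tilde M$ and under this model is at most

$$(m+1)n\cdot32\kappa^5\tau^2\le64/2500<1/32.$$

Its data law is thus at total variation distance below $1/4$ from the true one. A procedure that is valid for parents reports $j$ with probability below $1/2$, so $j$ is not an $n$-detectable parent.

Finally, suppose all parents are $n$-detectable parents. Then $\mathsf{PA}(Y)\subseteq\hat S\subseteq\hat A\subseteq\mathsf{AN}(Y)$. Hence $\beta$ is the true coefficient vector, and (6) excludes every non-parent from $\hat S$. ∎

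The theorem assumes no lower bound on edge weights or intervention strengths. Weak signals can reduce what is reported, but they do not affect part 1.

### 3.6 Complexity analysis

Algorithm 1 uses $O(md^2)$ tests. The Gaussian version uses $O(mNd^2)$ arithmetic operations for the sample moments and $O(md^3)$ for the matrices in (3) and the final regression. The elimination takes $O(md^2)$ operations, because each deletion removes one term from each sum in (3).

The next result shows that three natural extensions are intractable. Part (b) is a variant of the hardness theorem of Gu et al. (2025). We use the following consequence of Valiant and Vazirani (1986): if a polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula, then $\mathrm{NP}=\mathrm{RP}$.

**Proposition 3.12.** *Consider linear Gaussian models with one observational and one interventional environment, given by rational means and covariances. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds $\mathsf{PA}(Y)$ whenever it is identifiable, if the interventions*

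- *(a) set their targets to constants, or*
- *(b) shift the intercepts of their targets.*

*Moreover,*

- *(c) under one stochastic perfect intervention, it is coNP-hard to decide whether a given variable is in $S_{\rm ICP}$, and to decide whether it is a parent of $Y$ in every compatible model.*

*Proof.* Take a graph on $d$ vertices with adjacency matrix $H$, and an integer $1\le k\le d$. Put $\eta=1/(8d^2)$ and

$$\varphi(S)=\mathbf 1^\top(I+\eta H_{SS})^{-1}\mathbf 1,\qquad\varphi(\emptyset)=0.$$

With $u=H_{SS}\mathbf 1$ and $s=\mathbf 1^\top u\le d^2$, we have

$$|S|-\varphi(S)=\eta s-\eta^2u^\top(I+\eta H_{SS})^{-1}u.$$

Since $\|u\|^2\le ds$ and the inverse is positive definite with norm at most 2, this lies in $[3\eta s/4,\eta s]\subseteq[0,1/8]$. Hence $\varphi(S)=k$ exactly when $S$ is an independent set of size $k$.

Let $Q$ be the centered Gaussian law with $\mathrm{Cov}(X)=I+\eta H$, $\mathrm{Cov}(X,Y)=\mathbf 1$ and $\mathrm{Var}(Y)=2d$. It is nondegenerate because $\varphi\le d$. Under $Q$, the regression coefficients of $Y$ on $X_S$ sum to $\varphi(S)$, and the residual variance is $2d-\varphi(S)$. If $S$ is independent, every coefficient is one.

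For (a), let $P_0=Q$, and under $P_1$ let $X=\mathbf 1$ and $Y\sim\mathcal N(k,2d-k)$. For (b), let $P_0=Q$ and let $P_1$ be its translate by $(\mathbf 1,k)$. In both cases, a compatible parent set $S$ must satisfy $\varphi(S)=k$, by comparing the means of $Y$. Conversely, any such $S$ is the parent set of a compatible model: factor $Q$ in the order $S$, $Y$, rest, and intervene on all predictors. So the compatible parent sets are exactly the independent sets of size $k$.

Given a 3-CNF formula with $k$ clauses, create a vertex for each clause and each assignment to its variables that satisfies it. Join inconsistent pairs. Independent sets of size $k$ correspond bijectively to satisfying assignments. This proves (a) and (b).

For (c), add a variable $X_0\sim\mathcal N(e,1)$ in environment $e\in\{0,1\}$. Let $(X,Y)$ be $X_0(\mathbf 1,k)$ plus an independent draw from $Q$. Only $X_0$ is intervened on. For $S\subseteq\{1,\dots,d\}$, the coefficient of $X_0$ in the regression of $Y$ on $(X_0,X_S)$ is $k-\varphi(S)$. Also

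$$\mathbb E_1[X_0\mid x_S]-\mathbb E_0[X_0\mid x_S]=\mathrm{Var}(X_0\mid X_S)>0.$$

So $S$ is invariant exactly when $\varphi(S)=k$. If no such $S$ exists, $X_0$ belongs to every invariant set, and hence to every compatible parent set. If one exists, $X_0\notin S_{\rm ICP}$, and the order $X_0$, $S$, $Y$, rest gives a compatible model in which $X_0$ is not a parent. Deciding whether an independent set of size $k$ exists is NP-hard, which proves (c). ∎

## 4 Discussion

The cost of invariance-based discovery depends on the kind of perturbation. When targets receive random values, identifiable parents can be found by greedy elimination in any graph. When targets are set to constants or shifted, the same task is NP-hard under randomized reductions. This is a computational reason to randomize the values assigned in an experiment.

The price of speed is a weaker form of error control. ICP guarantees that every reported variable is a parent. peelICP guarantees that every reported variable is an ancestor, and with correct tests its output contains that of ICP. By Proposition 3.12(c), no polynomial-time algorithm reproduces $S_{\rm ICP}$ exactly unless $\mathrm P=\mathrm{NP}$.

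Our notion of identifiability makes no use of faithfulness. Consider the chain $X_2\to X_1\to Y$ with only $X_2$ perturbed, the motivating example of Nguyen and Sabuncu (2024). Algorithm 1 returns $\{X_2\}$, because the order $X_2,Y,X_1$ is also valid. Their methods return $\{X_1\}$, a conclusion that needs an assumption such as faithfulness.

Several questions remain. Theorem 3.3 counts exact tests, and nonparametric conditional independence testing needs further assumptions in practice (Shah and Peters, 2020). Noise interventions are covered only in linear Gaussian models. Theorem 3.11 needs a known bound $\kappa$ and more samples than variables, and we have not optimized its polynomial factor or evaluated the method empirically. For gene perturbation data, the most useful next step would be a version for sparse graphs with few samples per environment.
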